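\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Sph{{\mathbb S^2}}
\def\Sym{{\mathcal S}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On local maxima of nondegenerate Gaussian fields with general trend and covariance in three and higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the expected number and the height distribution of local maxima of a $C^2$ Gaussian field on $\R^N$ whose value, gradient and Hessian at each point are jointly nondegenerate. The mean and covariance are otherwise arbitrary. For $N=3$, we reduce the Kac--Rice expectation over the Hessian to an integral over the unit sphere, with an integrand that has a closed form in terms of univariate and bivariate normal distribution functions. The method locates the middle eigenvalue of the Hessian through the two circular sections of an ellipsoid. For centered 3D fields, the density of local maxima becomes the spherical integral of an algebraic function, a counterpart of the planar formula of Longuet-Higgins. For every $N\ge2$, we reduce the same expectation from $N(N+1)/2$ to $\lfloor (N+1)^2/4\rfloor-1$ integrations, with an explicit and absolutely integrable complex integrand.
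\end{abstract}

\section{Introduction}

The expected number of local maxima (peaks) of a Gaussian random field and the law of their heights are basic quantities in signal detection \cite{CS17}, oceanography \cite{LH57} and cosmology \cite{BBKS}. The Kac--Rice formula \cite{AT07,AW09} expresses both through the expected determinant of a Gaussian matrix over the cone of definite matrices. This expectation is well understood for isotropic fields \cite{BBKS,CS15,CS18,KMI}, and hence for their images under diffeomorphisms of the domain \cite{CS20}. In 3D it is also known for isotropic noise with a rotationally symmetric quadratic trend \cite{ZCS}.

Beyond isotropy, the exact formulas known to us concern dimensions one and two. Longuet-Higgins \cite{LH57} found the density of maxima of a centered stationary planar field. Cheng \cite{Cheng} treated unit-variance processes with a trend. He also gave series for stationary planar fields with a trend, when the mixed second derivative is uncorrelated with the pure ones and both the gradient covariance and the Hessian of the trend are diagonal. Zhao et al.\ \cite{ZCDS} allowed nonconstant variance in 1D; for higher dimensions they noted the lack of a general formula and proposed Monte Carlo algorithms. Most recently, Cheng, Yu and Cao \cite{CYC} handled general means and covariances on surfaces, with at most two scalar integrations. The reductions in \cite{Cheng,CYC} rely on the fact that a $2\times2$ determinant is a quadratic form. In this paper we treat general means and covariances in dimension three, which is the setting of brain imaging and large-scale structure, and then in every dimension.

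Specifically, let $X=\{X(t),t\in T\}$ be a Gaussian field on a bounded open set $T\subset\R^N$. We count its peaks by
\begin{align*}
M(X,T)&=\#\{t\in T:\nabla X(t)=0,\ \nabla^2X(t)\prec0\},\\
M_u(X,T)&=\#\{t\in T:X(t)\ge u,\ \nabla X(t)=0,\ \nabla^2X(t)\prec0\}.
\end{align*}
A matrix in $\Sym_N$, the space of real symmetric $N\times N$ matrices, is identified with the vector of its entries on and above the diagonal. We use two conditions, the second only for statements about heights.
\begin{itemize}
\item[(A1)] The paths of $X$ are almost surely $C^2$, and $(\nabla X(t),\nabla^2X(t))$ is nondegenerate for each $t\in T$.
\item[(A2)] $(X(t),\nabla X(t),\nabla^2X(t))$ is nondegenerate for each $t\in T$.
\end{itemize}
For a Gaussian matrix $G\in\Sym_N$, put
\[
J(G)=\E\big[\det G\,\one_{\{G\succ0\}}\big].
\]
Let $G_t$ have the law of $-\nabla^2X(t)$ given $\nabla X(t)=0$, and let $G_{t,x}$ have its law given $\nabla X(t)=0$ and $X(t)=x$. These laws are found by Gaussian regression, and they are nondegenerate under (A1) and (A2), respectively. Write $p_Y$ for the density of $Y$. Almost surely $X$ has no degenerate critical point \cite[Proposition 2.1]{AAL}, and the Kac--Rice formula \cite[Theorems 6.2 and 6.4]{AW09} gives
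\begin{align}
\E[M(X,T)]&=\int_Tp_{\nabla X(t)}(0)\,J(G_t)\,dt,\label{eq:M}\\
\E[M_u(X,T)]&=\int_T\int_u^\infty p_{X(t),\nabla X(t)}(x,0)\,J(G_{t,x})\,dx\,dt.\label{eq:Mu}
\end{align}
The peak height distribution at $t$ is the law of $X(t)$ given that $t$ is a local maximum, in the Palm sense of \cite{CS15}. Its density is the ratio of the two integrands,
\begin{equation}\label{eq:h}
h_t(x)=p_{X(t)\mid\nabla X(t)=0}(x)\,J(G_{t,x})/J(G_t).
\end{equation}
The problem is therefore to evaluate $J(G)$ for an arbitrary nondegenerate Gaussian matrix. Our contributions are as follows.

For $N=3$, Theorem \ref{thm:3D} writes the sixfold integral $J(G)$ as an integral over the unit sphere $\Sph$. The integrand involves only univariate and bivariate normal distribution functions, which already appear in the isotropic 3D height density of \cite{CS18}. We combine two counts. The first is the familiar signed count of eigenvectors, which gives an alternating sum over the three eigenvalues. The second counts the planes on which $G$ is a multiple of the identity. It isolates the middle eigenvalue, and its Jacobian is a nonnegative polynomial, so no absolute value arises. The sum of the counts involves only the two extreme eigenvalues, and a linear inequality separates them.

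For centered 3D fields satisfying (A1), Theorem \ref{thm:centered} gives the density of maxima with an algebraic integrand. In the isotropic case, its two terms are exactly the two terms of the classical constant $29-6\sqrt6$ of \cite{BBKS}.

For every $N\ge2$, Theorem \ref{thm:ND} evaluates $J(G)$ by $\lfloor(N+1)^2/4\rfloor-1$ integrations. The only special function in the integrand is the normal distribution function at a complex argument. For $N=2$, one integration remains, and none of the structural assumptions of \cite{Cheng} is needed. We do not claim that these numbers of integrations are minimal.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and
\begin{equation}\label{eq:Phik}
\Phi_k(x)=\int_0^\infty r^k\phi(r-x)\,dr,\qquad k=0,1,2,\dots
\end{equation}
These functions are entire. They satisfy $\Phi_0=\Phi$, $\Phi_1(x)=x\Phi(x)+\phi(x)$ and $\Phi_{k+1}(x)=x\Phi_k(x)+k\Phi_{k-1}(x)$ for $k\ge1$. If $Z\sim N(\mu,\sigma^2)$, then $\E[Z^k\one_{\{Z>0\}}]=\sigma^k\Phi_k(\mu/\sigma)$.

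\section{Gaussian Random Fields in Three Dimensions}\label{sec:3D}

In this section $G\in\Sym_3$ is a nondegenerate Gaussian matrix. Its eigenvalues are almost surely distinct, and we denote them by $\lambda_1>\lambda_2>\lambda_3$.

\subsection{Notations}

Let $dv$ be surface measure on $\Sph$, of total mass $4\pi$. Complete $v\in\Sph$ to a rotation matrix $R=(e_1,e_2,v)$, and define $s,c\in\R$ and $b,d\in\R^2$ by
\begin{equation}\label{eq:frame}
R^TGR=\begin{pmatrix}A&b\\ b^T&c\end{pmatrix},\qquad
A=\begin{pmatrix}s+d_1&d_2\\ d_2&s-d_1\end{pmatrix}.
\end{equation}
For each $v$, the vector $(s,d,b,c)$ is a nondegenerate Gaussian vector in $\R^6$. Another choice of $e_1,e_2$ fixes $s$ and $c$ and rotates $b$ and $d$, which changes none of the integrands below. We group the coordinates in two ways:
\begin{equation}\label{eq:groups}
(n_1,w_1,y_1,z_1)=(b,\,d,\,c,\,s-c),\qquad (n_2,w_2,y_2,z_2)=(d,\,b,\,s,\,c-s).
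\end{equation}
Given $n_i=0$ and $(y_i,z_i)=(y,z)$, the vector $w_i$ has a normal law $N(m_i,\Gamma_i)$, where $m_i$ is affine in $(y,z)$ and $\Gamma_i$ does not depend on $(y,z)$. The corresponding conditional means of $|w_i|^2$ and $|w_i|^4$ are
\begin{equation}\label{eq:alpha}
\alpha_i=|m_i|^2+\tr\Gamma_i,\qquad \beta_i=\alpha_i^2+4m_i^T\Gamma_im_i+2\tr(\Gamma_i^2).
\end{equation}
We define two polynomials of degree at most five, with coefficients depending on $v$:
\begin{equation}\label{eq:Pi}
\begin{split}
\Pi_1(y,z)&=\frac y2\Big\{z^2(y+z)^2-\big[z^2+(y+z)^2\big]\alpha_1+\beta_1\Big\},\\
\Pi_2(y,z)&=\frac y4\Big\{y(y+z)\alpha_2-\beta_2\Big\}.
\end{split}
\end{equation}

\subsection{Expected number and height distribution of local maxima}

We begin with the two counting identities. The first is the usual signed count of the critical points of $v\mapsto v^TGv$, as in Euler characteristic computations \cite{AT07}. The second rests on the classical fact that a triaxial ellipsoid has exactly two circular sections through its center \cite{HCV}.

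\begin{lemma}\label{lem:count}
Let $g:\Sym_3\times\R\to\R$ be a Borel function of polynomial growth. Then
\begin{align}
\E\big[g(G,\lambda_1)-g(G,\lambda_2)+g(G,\lambda_3)\big]
&=\frac12\int_{\Sph}p_b(0)\,\E\big[\det(A-cI_2)\,g(G,c)\,\big|\,b=0\big]\,dv,\label{eq:count1}\\
\E\big[g(G,\lambda_2)\big]
&=\frac14\int_{\Sph}p_d(0)\,\E\big[|b|^2\,g(G,s)\,\big|\,d=0\big]\,dv.\label{eq:count2}
\end{align}
\end{lemma}

\begin{proof}
Write $Y\in\Sym_3$ in the block form \eqref{eq:frame}, and equip $\Sym_3$ with Lebesgue measure in the coordinates $(s,d,b,c)$. This measure is invariant under conjugation by rotations. Hence, if $f$ is the density of $G$, the density of $R^TGR$ at $Y$ is $f(RYR^T)$.

Let $\mathcal E_1=\{Y:b=0\}$ and $\mathcal E_2=\{Y:d=0\}$. Choose $R=R(v)$ smoothly on the sphere with its two poles removed, and define
\[
F_i(v,Y)=R(v)YR(v)^T,\qquad Y\in\mathcal E_i,\quad i=1,2.
\]
The matrices that would be obtained from the poles form a four-dimensional subspace of $\Sym_3$, so they can be ignored.

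We first compute the Jacobians. The matrix $\Omega=R^TdR$ is skew-symmetric. Its last column is $(\epsilon_1,\epsilon_2,0)^T$, where $\epsilon_1,\epsilon_2$ are the components of the displacement of $v$ along the orthonormal vectors $e_1,e_2$. We have $R^T(dF_i)R=dY+\Omega Y-Y\Omega$. The upper left $2\times2$ block of $\Omega$ generates rotations about the third axis, and these preserve $\mathcal E_i$. Therefore, modulo $\mathcal E_i$,
\[
R^T(dF_i)R\equiv
\begin{pmatrix}\epsilon b^T+b\epsilon^T&(cI_2-A)\epsilon\\ \epsilon^T(cI_2-A)&-2b^T\epsilon\end{pmatrix}.
\]
Thus the differential is block triangular, with the identity of $\mathcal E_i$ as one diagonal block. For $i=1$, the other diagonal block is given by the $b$-component, $\epsilon\mapsto(cI_2-A)\epsilon$. For $i=2$, it is given by the $d$-component,
\[
\epsilon\mapsto(b_1\epsilon_1-b_2\epsilon_2,\ b_2\epsilon_1+b_1\epsilon_2).
\]
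The absolute Jacobians of $F_1$ and $F_2$ are therefore $|\det(A-cI_2)|$ and $|b|^2$.

Next we count the preimages of a matrix $S$ with eigenvalues $\lambda_1>\lambda_2>\lambda_3$. The condition $b=0$ means that $v$ is an eigenvector of $S$ with eigenvalue $c$. So $F_1$ has two preimages with $c=\lambda_j$ for each $j$. At these points, $\det(A-cI_2)=\prod_{l\ne j}(\lambda_l-\lambda_j)$ has sign $(-1)^{j+1}$.

The condition $d=0$ means that the quadratic form of $S-sI_3$ vanishes on the plane $v^\perp$. Interlacing of the eigenvalues of $A=sI_2$ with those of $S$ then forces $s=\lambda_2$. In an eigenbasis of $S$, the quadratic form of $S-\lambda_2I_3$ is
\[
(\lambda_1-\lambda_2)x_1^2-(\lambda_2-\lambda_3)x_3^2,
\]
and its zero set is the union of two distinct planes. Each plane has two unit normals. So $F_2$ has four preimages, all with $s=\lambda_2$.

Finally, apply the area formula to $F_1$ with the function $\operatorname{sgn}\det(A-cI_2)\,g(F_1,c)f(F_1)$, and to $F_2$ with the function $g(F_2,s)f(F_2)$. Integration over $\mathcal E_i$ against $f(RYR^T)$ is the operation $p_{n_i}(0)\E[\,\cdot\mid n_i=0]$. This yields \eqref{eq:count1} and \eqref{eq:count2}.
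\end{proof}

We also need the standard recursion for truncated normal moments; see \cite{KR17} for a version in any dimension.

\begin{lemma}\label{lem:quadrant}
Let $(Y,Z)$ be a nondegenerate normal vector with mean $(\mu_1,\mu_2)$ and covariance $(\sigma_{ij})$, and let $T_{j,k}=\E[Y^jZ^k\one_{\{Y>0,Z>0\}}]$. Then $T_{0,0}=\P(Y>0,Z>0)$ and
\[
T_{j+1,k}=\mu_1T_{j,k}+\sigma_{11}T'_{j,k}+\sigma_{12}T''_{j,k},\qquad
T_{j,k+1}=\mu_2T_{j,k}+\sigma_{12}T'_{j,k}+\sigma_{22}T''_{j,k}.
\]
Here $T'_{j,k}=jT_{j-1,k}$ for $j\ge1$ and $T''_{j,k}=kT_{j,k-1}$ for $k\ge1$, while
\[
T'_{0,k}=p_Y(0)\E[Z^k\one_{\{Z>0\}}\mid Y=0],\qquad T''_{j,0}=p_Z(0)\E[Y^j\one_{\{Y>0\}}\mid Z=0]
\]
are given by the functions \eqref{eq:Phik}.
\end{lemma}

\begin{proof}
The joint density $p$ satisfies $(y-\mu_1)p=-\sigma_{11}\partial_yp-\sigma_{12}\partial_zp$ and $(z-\mu_2)p=-\sigma_{12}\partial_yp-\sigma_{22}\partial_zp$. Multiply by $y^jz^k$ and integrate by parts over the positive quadrant.
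\end{proof}

The following is our main result in dimension three.

\begin{theorem}\label{thm:3D}
For every nondegenerate Gaussian matrix $G\in\Sym_3$,
\begin{equation}\label{eq:3D}
J(G)=\sum_{i=1}^2\int_{\Sph}p_{n_i}(0)\,\E\big[\Pi_i(y_i,z_i)\one_{\{y_i>0,\,z_i>0\}}\,\big|\,n_i=0\big]\,dv,
\end{equation}
with the notations \eqref{eq:frame}--\eqref{eq:Pi}. Each expectation is a linear combination of the closed-form moments $T_{j,k}$, $j+k\le5$, of Lemma \ref{lem:quadrant}.

Consequently, let $\{X(t),t\in T\subset\R^3\}$ be a Gaussian field satisfying {\rm(A1)}, with any mean and covariance. Then $\E[M(X,T)]$ is given by \eqref{eq:M} and \eqref{eq:3D}. If {\rm(A2)} also holds, then $\E[M_u(X,T)]$ and $h_t(x)$ are given by \eqref{eq:Mu}, \eqref{eq:h} and \eqref{eq:3D}.
\end{theorem}

\begin{proof}
Take
\[
g(S,\lambda)=\det S\,\one_{\{0<\lambda<\tr(S)/3\}}.
\]
Almost surely $\lambda_3<\tr(G)/3<\lambda_1$. Hence $g(G,\lambda_1)=0$ and $g(G,\lambda_3)=\det G\,\one_{\{G\succ0\}}$, and the left sides of \eqref{eq:count1} and \eqref{eq:count2} add up to $J(G)$.

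On the right sides we use $\tr G=2s+c$. If $b=0$, then
\[
g(G,c)=c\,(s^2-|d|^2)\one_{\{0<c<s\}},\qquad \det(A-cI_2)=(s-c)^2-|d|^2.
\]
If $d=0$, then
\[
g(G,s)=s\,(sc-|b|^2)\one_{\{0<s<c\}}.
\]
In the coordinates \eqref{eq:groups}, we obtain
\begin{equation}\label{eq:raw}
\begin{split}
J(G)&=\frac12\int_{\Sph}p_{n_1}(0)\,\E\Big[y_1\big((y_1+z_1)^2-|w_1|^2\big)\big(z_1^2-|w_1|^2\big)\one_{\{y_1>0,z_1>0\}}\,\Big|\,n_1=0\Big]dv\\
&\quad+\frac14\int_{\Sph}p_{n_2}(0)\,\E\Big[y_2|w_2|^2\big(y_2(y_2+z_2)-|w_2|^2\big)\one_{\{y_2>0,z_2>0\}}\,\Big|\,n_2=0\Big]dv.
\end{split}
\end{equation}
The indicators do not involve $w_i$. Conditioning on $(y_i,z_i)$ therefore replaces $|w_i|^2$ by $\alpha_i$ and $|w_i|^4$ by $\beta_i$, which gives \eqref{eq:3D}. The statements on $X$ follow by taking $G=G_t$ and $G=G_{t,x}$.
\end{proof}

\begin{remark}\label{rem:singular}
Formula \eqref{eq:3D} remains true if only the traceless part of $G$ is nondegenerate. To see this, apply \eqref{eq:raw} to the nondegenerate matrix $G+\varepsilon\mathcal NI_3$, where $\mathcal N$ is an independent standard normal variable. This leaves $n_i,w_i,z_i$ unchanged and replaces $y_i$ by $y_i+\varepsilon\mathcal N$. The integrands are continuous in $y_i$ because of the factor $y_i\one_{\{y_i>0\}}$, so dominated convergence applies as $\varepsilon\to0$. If the conditional law of $(y_i,z_i)$ is degenerate, then $y_i$ is an affine function of $z_i$, and only univariate normal moments are needed.

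It follows that in 3D, (A2) can be weakened to nondegeneracy of $(X(t),\nabla X(t))$, the condition used for surfaces in \cite{CYC}. Indeed, under this condition and (A1), a degenerate $G=G_{t,x}$ has a density on a hyperplane $\{\tr(\Lambda G)=\text{const}\}$ with $0\ne\Lambda\in\Sym_3$. The positive definite matrices of determinant one span $\Sym_3$, so there is a matrix $B$ with $\det B=1$ and $\tr(B^{-T}\Lambda B^{-1})\neq0$. The hyperplane supporting $BGB^T$ is then transversal to $I_3$. Hence $BGB^T$ has a nondegenerate traceless part, and $J(BGB^T)=J(G)$.
\end{remark}

\begin{remark}
If the law of $G$ is invariant under conjugation by the rotations about one axis, then the integrand of \eqref{eq:3D} depends only on the latitude of $v$, and a single integration remains. The scale space fields of \cite{ZCDS} over the plane, with a rotation invariant kernel, have this symmetry about the scale axis.
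\end{remark}

\subsection{The 3D centered case}

When $\E[G]=0$, the normal distribution functions can be removed. Let $a=(A_{11},A_{22},A_{12})^T$ and $\bar a=(b_1,b_2,c)^T$, and define
\begin{gather*}
Q=\Cov(a),\qquad P=\Cov(\bar a),\qquad C=\Cov(a,\bar a),\\
U=Q-CP^{-1}C^T,\qquad V=P-C^TQ^{-1}C,\qquad
D=\begin{pmatrix}0&1/2&0\\1/2&0&0\\0&0&-1\end{pmatrix}.
\end{gather*}
Thus $U=\Cov(a\mid\bar a)$, $V=\Cov(\bar a\mid a)$ and $\det A=a^TDa$. Let $L=\E[\adj G]$, where $\adj$ denotes the adjugate. Put $\xi=\tr(LG)$, $\gamma=(V_{22},V_{11},-2V_{12})^T$ and
\begin{equation}\label{eq:kappa}
\begin{split}
\kappa_1&=P_{33}\big\{[\tr(DU)]^2+2\tr[(DU)^2]\big\}+2\Cov(\xi,c)\tr(DU),\\
\kappa_2&=3\gamma^TQ\gamma-4(V_{11}V_{22}-V_{12}^2)\tr(DQ)-2\Cov(\xi,\gamma^Ta).
\end{split}
\end{equation}
These are rational functions of the covariance of $G$ and the entries of $R$.

\begin{theorem}\label{thm:centered}
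Let $\{X(t),t\in T\subset\R^3\}$ be a centered Gaussian field satisfying {\rm(A1)}. Then
\begin{equation}\label{eq:centered}
\E[M(X,T)]=\frac1{96\pi^3}\int_T\frac1{\sqrt{\det\Cov(\nabla X(t))}}\int_{\Sph}\left(\frac{\kappa_1}{\sqrt{\det P}}-\frac{\kappa_2}{\sqrt{\det Q}}\right)dv\,dt,
\end{equation}
where $P,Q,\kappa_1,\kappa_2$ are computed from $G=G_t$.
\end{theorem}

\begin{proof}
The matrix $G=G_t$ is centered. Let $G'$ be an independent copy, and define the bilinear form $\langle S_1,S_2\rangle=\E[\tr(S_1G')\tr(S_2G')]$ on $\Sym_3$. Let $\psi$ be a bounded Lipschitz function on $\Sym_3$, with gradient defined by $d\psi=\tr(\nabla\psi\,dG)$, and let $\Xi(G)=\psi(G)(\adj G+2L)$. Gaussian integration by parts gives
\[
\E\tr\big(G\,\Xi(G)\big)=\E\tr\big(G'\,\partial_{G'}\Xi(G)\big),
\]
where $\partial_{G'}$ is the derivative in the direction $G'$. The left side is $\E[\psi(G)(3\det G+2\xi)]$. For the right side, the expansion
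\[
\det(G+\tau G')=\det G+\tau\tr(G'\adj G)+\tau^2\tr(G\adj G')+\tau^3\det G'
\]
shows that $\tr(G'\partial_{G'}\adj G)=2\tr(G\adj G')$, whose mean over $G'$ is $2\xi$. The terms in $\xi$ cancel, and
\begin{equation}\label{eq:stein}
3\,\E[\psi(G)\det G]=\E\langle\adj G+2L,\nabla\psi(G)\rangle.
\end{equation}

Take $\psi(G)=\chi(\lambda_1)+\chi(\lambda_3)$ with $\chi(x)=\Phi(x/\varepsilon)$. Eigenvalues are Lipschitz, and the gradient of a simple eigenvalue is $ww^T$, where $w$ is a unit eigenvector. So the right side of \eqref{eq:stein} is $\E[g(G,\lambda_1)+g(G,\lambda_3)]$, where
\[
g(S,\lambda)=\chi'(\lambda)\langle\adj S+2L,ww^T\rangle
\]
if $\lambda$ is a simple eigenvalue of $S$ with unit eigenvector $w$, and $g(S,\lambda)=0$ otherwise. Given $b=0$, the eigenvalue $c$ is almost surely simple, with eigenvector $v$. Given $d=0$, the eigenvalue $s$ is almost surely simple, with eigenvector $b_\perp=b_1e_2-b_2e_1$ of length $|b|$. Adding \eqref{eq:count1} and \eqref{eq:count2}, we get
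\begin{equation}\label{eq:eps}
\begin{split}
3\,\E[\psi(G)\det G]&=\frac12\int_{\Sph}p_b(0)\,\E\big[\chi'(c)\det(A-cI_2)\langle\adj G+2L,vv^T\rangle\,\big|\,b=0\big]dv\\
&\quad+\frac14\int_{\Sph}p_d(0)\,\E\big[\chi'(s)\langle\adj G+2L,b_\perp b_\perp^T\rangle\,\big|\,d=0\big]dv.
\end{split}
\end{equation}

Now let $\varepsilon\to0$. Since $G$ and $-G$ have the same law, $\E\det G=0$ and
\[
\E[\det G\,\one_{\{\lambda_1>0\}}]=-\E[\det G\,\one_{\{G\prec0\}}]=J(G).
\]
So the left side of \eqref{eq:eps} tends to $6J(G)$. Each integrand on the right has the form $\int\chi'(x)\rho_v(x)\,dx$, where $\rho_v$ is a polynomial times a Gaussian density and is bounded uniformly in $(v,x)$. It therefore converges boundedly to $\rho_v(0)$.

In the first term, the limiting condition is $\bar a=0$, under which $\adj G=(\det A)vv^T$. In the second it is $a=0$, under which $\adj G=-b_\perp b_\perp^T$; moreover $p_{s,d}(0)=2p_a(0)$. Hence
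\begin{equation}\label{eq:twelve}
\begin{split}
12J(G)&=\int_{\Sph}p_{\bar a}(0)\,\E\big[(\det A)^2\langle vv^T,vv^T\rangle+2\det A\,\langle L,vv^T\rangle\,\big|\,\bar a=0\big]dv\\
&\quad-\int_{\Sph}p_a(0)\,\E\big[\langle b_\perp b_\perp^T,b_\perp b_\perp^T\rangle-2\langle L,b_\perp b_\perp^T\rangle\,\big|\,a=0\big]dv.
\end{split}
\end{equation}

We have $\langle vv^T,vv^T\rangle=P_{33}$ and $\langle L,vv^T\rangle=\Cov(\xi,c)$. Given $\bar a=0$, the form $\det A=a^TDa$ has mean $\tr(DU)$ and variance $2\tr[(DU)^2]$. So the first expectation in \eqref{eq:twelve} is $\kappa_1$.

Given $a=0$, the vector $(-b_2,b_1)$ is centered with covariance
$\Gamma=\left(\begin{smallmatrix}V_{22}&-V_{12}\\-V_{12}&V_{11}\end{smallmatrix}\right)$.
Let $A'$ and $a'$ be formed from $G'$ as $A$ and $a$ are from $G$. For fixed $G'$, the variable $b_\perp^TG'b_\perp$ has conditional mean $\tr(\Gamma A')=\gamma^Ta'$ and conditional second moment
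\[
[\tr(\Gamma A')]^2+2\tr[(\Gamma A')^2]=3(\gamma^Ta')^2-4\det\Gamma\det A'.
\]
Averaging over $G'$, with $\E\det A'=\tr(DQ)$, shows that the second expectation in \eqref{eq:twelve} is $\kappa_2$. Inserting the values at zero of the three centered Gaussian densities $p_{\bar a}$, $p_a$ and $p_{\nabla X(t)}$ into \eqref{eq:twelve} and \eqref{eq:M} gives \eqref{eq:centered}.
\end{proof}

For stationary fields, the result involves only the second and fourth spectral moments, as does the planar formula in \cite{LH57}.

\begin{corollary}\label{cor:stationary}
Let $X$ be a centered stationary Gaussian field on $\R^3$ satisfying {\rm(A1)}. Then the expected number of local maxima per unit volume is
\[
\frac1{96\pi^3\sqrt{\det\Cov(\nabla X(0))}}\int_{\Sph}\left(\frac{P_{33}\big\{[\tr(DU)]^2+2\tr[(DU)^2]\big\}}{\sqrt{\det P}}-\frac{3\gamma^TQ\gamma}{\sqrt{\det Q}}\right)dv,
\]
where $P,Q,U,\gamma$ are computed from $G=-\nabla^2X(0)$.
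\end{corollary}

\begin{proof}
The gradient and the Hessian at a point are independent, so $G_t$ has the law of $G$. The covariance $\E[G_{ij}G_{kl}]$ is a fourth spectral moment, and hence is symmetric in all four indices. Every $2\times2$ minor of $G$ then has mean zero, in any orthonormal frame. Thus $L=0$ and $\tr(DQ)=0$ in \eqref{eq:kappa}.
\end{proof}

\subsection{The 3D isotropic case}

We check both theorems against the formulas of Bardeen et al.\ \cite{BBKS}. For a centered stationary isotropic field, rescaling $X$ and $t$ gives $\Cov(\nabla X(t))=I_3$ and $\E[G_{ij}G_{kl}]=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. For every $v$,
\[
P=\operatorname{diag}(1,1,3),\qquad
Q=\begin{pmatrix}3&1&0\\1&3&0\\0&0&1\end{pmatrix},\qquad
U=\begin{pmatrix}8/3&2/3&0\\2/3&8/3&0\\0&0&1\end{pmatrix},\qquad
\gamma=\begin{pmatrix}1\\1\\0\end{pmatrix}.
\]
The eigenvalues of $DU$ are $5/3,-1,-1$, so $\kappa_1=29$ and $\kappa_2=24$. Corollary \ref{cor:stationary} gives the density
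\[
\frac{4\pi}{96\pi^3}\left(\frac{29}{\sqrt3}-\frac{24}{\sqrt8}\right)=\frac{29-6\sqrt6}{24\sqrt3\,\pi^2},
\]
which is the value in \cite{BBKS}.

Next, condition the same matrix on $\tr G=3\tau$ with $\tau>0$, as Remark \ref{rem:singular} permits. Then $p_{n_i}(0)=1/(2\pi)$, $\alpha_i=2$, $\beta_i=8$, $z_i\sim N(0,3)$, $y_1=\tau-2z_1/3$ and $y_2=\tau-z_2/3$. The two terms of \eqref{eq:3D} become
\begin{align*}
&(\tau^3-5\tau)\Big[\Phi\big(\tfrac{\sqrt3}2\tau\big)-\tfrac12\Big]+\tfrac1{\sqrt3}\Big(\tfrac{31}2\tau^2+\tfrac{16}3\Big)\phi\big(\tfrac{\sqrt3}2\tau\big)-\tfrac{16}{3\sqrt3}\phi(0),\\
&(\tau^3-5\tau)\Big[\Phi\big(\sqrt3\tau\big)-\tfrac12\Big]+\tfrac1{\sqrt3}\Big(\tau^2-\tfrac{16}3\Big)\phi\big(\sqrt3\tau\big)+\tfrac{16}{3\sqrt3}\phi(0).
\end{align*}
Their sum is $(5/3)^{3/2}f(\sqrt{3/5}\,\tau)$, where $f$ is the curvature weight in \cite[Appendix A]{BBKS} from which the isotropic peak height density is obtained.

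\section{Gaussian Random Fields in Arbitrary Dimension}\label{sec:ND}

The count of circular sections is special to $N=3$. For general $N$, we split $G$ into two diagonal blocks of nearly equal size and apply Fourier inversion to the Schur complement only. Once the first block is fixed up to a scalar factor, the exponent is quadratic in that factor and in all the remaining entries, so all of these can be integrated out. Fourier inversion has long been used for absolute values of Gaussian quadratic forms, including $2\times2$ determinants; see, for example, \cite{LW09}. The matrix transform used here is the classical Ingham--Siegel integral.

\subsection{Notations}

The notations of Section \ref{sec:3D} are not used below. Let $N\ge2$, write $j^*=j(j+1)/2$, and put
\[
p=\lceil N/2\rceil,\qquad q=\lfloor N/2\rfloor,\qquad k=p^*+p-q-1,\qquad n=1+pq+q^*.
\]
Norms and Lebesgue measure on $\Sym_j$ are those of $\R^{j^*}$. Let $G\sim N(\mu,\Sigma)$ in $\Sym_N$ be nondegenerate with density $f$, and let $\|\Sigma\|$ be the largest eigenvalue of $\Sigma$. Let
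\[
\Delta_p=\{\omega\in\Sym_p:\omega\succ0,\ \tr\omega=1\},
\]
with Lebesgue measure $d\omega$ in the entries other than $\omega_{pp}$. For $p=1$, this is a single point of mass one. For $\Theta\in\Sym_q$, put
\[
W=\varepsilon I_q+i\Theta,\qquad \varepsilon=\frac1{N\|\Sigma\|}.
\]
For $\omega\in\Delta_p$ and $\zeta=(r,B,C)\in\R\times\R^{p\times q}\times\Sym_q=\R^n$, define the linear map $H_\omega:\R^n\to\Sym_N$ by
\[
H_\omega\zeta=\begin{pmatrix}r\omega&B\\B^T&C\end{pmatrix}.
\]
Let $K=K(\omega,\Theta)$ be the complex symmetric $n\times n$ matrix such that
\begin{equation}\label{eq:K}
\zeta^TK\zeta=\zeta^TH_\omega^T\Sigma^{-1}H_\omega\zeta+2\tr(WB^T\omega^{-1}B)-2r\tr(WC).
\end{equation}
Finally, with the index $1$ referring to the coordinate $r$, put
\begin{equation}\label{eq:eta}
\eta=H_\omega^T\Sigma^{-1}\mu,\qquad \nu=(K^{-1}\eta)_1,\qquad \sigma=\sqrt{(K^{-1})_{11}}.
\end{equation}
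The complex symmetric matrices with positive definite real part form a convex set on which the determinant does not vanish. On this set, a power of the determinant means the holomorphic branch that is positive at real matrices. The square root in \eqref{eq:eta} is the principal one.

\subsection{Expected number and height distribution of local maxima}

We first recall the Ingham--Siegel integral in the case that we need.

\begin{lemma}[{\cite[Theorem 2.1.11]{Muirhead}}]\label{lem:siegel}
If $Z$ is a complex symmetric $q\times q$ matrix with $\re Z\succ0$, then
\[
\int_{S\succ0}e^{-\tr(ZS)}\det S\,dS=\Gamma_q\Big(\frac{q+3}2\Big)(\det Z)^{-(q+3)/2},
\]
where $\Gamma_q(x)=\pi^{q(q-1)/4}\prod_{j=0}^{q-1}\Gamma(x-j/2)$.
\end{lemma}

The next lemma shows that \eqref{eq:eta} is well defined and performs the Gaussian integration.

\begin{lemma}\label{lem:half}
For all $\omega\in\Delta_p$ and $\Theta\in\Sym_q$, we have $\re K\succeq(2p\|\Sigma\|)^{-1}I_n$, $\re(K^{-1})\succ0$ and
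\begin{equation}\label{eq:half}
\int_{\{r>0\}}r^ke^{-\zeta^TK\zeta/2+\eta^T\zeta}\,d\zeta=\frac{(2\pi)^{n/2}e^{\eta^TK^{-1}\eta/2}}{(\det K)^{1/2}}\,\sigma^k\Phi_k(\nu/\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho^2=r^2/p+|B|^2+|C|^2$. Since $\tr\omega=1$, we have $|\omega|^2\ge1/p$, and so $|H_\omega\zeta|^2\ge\rho^2$. Also $\tr(B^T\omega^{-1}B)\ge0$ and
\[
2|r\tr C|\le2\sqrt q\,|r||C|\le\sqrt{pq}\,\rho^2\le N\rho^2/2.
\]
Hence $\zeta^T(\re K)\zeta\ge\rho^2/\|\Sigma\|-\varepsilon N\rho^2/2=\rho^2/(2\|\Sigma\|)$, which proves the first claim. The second follows from $\re(K^{-1})=K^{-1}(\re K)\overline K^{\,-1}$.

Now fix $\eta$ and let $K$ range over all complex symmetric matrices with $\re K\succ0$. For real $K$, \eqref{eq:half} follows by completing the square, because the first coordinate of $N(K^{-1}\eta,K^{-1})$ has law $N(\nu,\sigma^2)$. Both sides are holomorphic in $K$, so they agree on the whole set.
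\end{proof}

\begin{theorem}\label{thm:ND}
For every $N\ge2$ and every nondegenerate Gaussian matrix $G\in\Sym_N$ with density $f$,
\begin{equation}\label{eq:ND}
J(G)=(2\pi)^{n/2}c_q\,f(0)\int_{\Delta_p}\int_{\Sym_q}\frac{\det\omega\ e^{\eta^TK^{-1}\eta/2}\,\sigma^k\,\Phi_k(\nu/\sigma)}{(\det W)^{(q+3)/2}(\det K)^{1/2}}\,d\Theta\,d\omega,
\end{equation}
where $c_q=2^{q(q-1)/2}(2\pi)^{-q^*}\Gamma_q((q+3)/2)$, and $K,\eta,\nu,\sigma$ are given in \eqref{eq:K} and \eqref{eq:eta}. The integral converges absolutely and has dimension $\lfloor(N+1)^2/4\rfloor-1$.

Consequently, let $\{X(t),t\in T\subset\R^N\}$ be a Gaussian field satisfying {\rm(A1)}, with any mean and covariance. Then $\E[M(X,T)]$ is given by \eqref{eq:M} and \eqref{eq:ND}. If {\rm(A2)} also holds, then $\E[M_u(X,T)]$ and $h_t(x)$ are given by \eqref{eq:Mu}, \eqref{eq:h} and \eqref{eq:ND}.
\end{theorem}

\begin{proof}
Write $G=\left(\begin{smallmatrix}A&B\\B^T&C\end{smallmatrix}\right)$ with $A\in\Sym_p$, and let $S=C-B^TA^{-1}B$. Then $G\succ0$ if and only if $A\succ0$ and $S\succ0$, and $\det G=\det A\det S$. Substitute $A=r\omega$ with $r>0$ and $\omega\in\Delta_p$, so that $dA=r^{p^*-1}dr\,d\omega$. This gives
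\begin{equation}\label{eq:schur}
J(G)=\int_{\Delta_p}\det\omega\int_0^\infty r^{p^*+p-1}\int_{\R^{p\times q}}\left[\int_{\Sym_q}\det S\,\one_{\{S\succ0\}}f(H_\omega\zeta)\,dC\right]dB\,dr\,d\omega.
\end{equation}

Fix $(\omega,r,B)$. Then $S$ is a translate of $C$, and $\rho(S)=e^{r\varepsilon\tr S}f(H_\omega\zeta)$ is a Schwartz function of $S$. Each off-diagonal entry occurs twice in $\tr(\Theta S)$, so Fourier inversion, with the frequency written as $r\Theta$, reads
\[
\rho(S)=\frac{2^{q(q-1)/2}r^{q^*}}{(2\pi)^{q^*}}\int_{\Sym_q}e^{-ir\tr(\Theta S)}\,\widehat\rho(\Theta)\,d\Theta,\qquad
\widehat\rho(\Theta)=\int_{\Sym_q}e^{ir\tr(\Theta S)}\rho(S)\,dS.
\]
Multiply by the integrable function $e^{-r\varepsilon\tr S}\det S\,\one_{\{S\succ0\}}$ and integrate in $S$. By Fubini's theorem and Lemma \ref{lem:siegel} with $Z=rW$, the bracket in \eqref{eq:schur} equals
\[
c_q\,r^{-q}\int_{\Sym_q}(\det W)^{-(q+3)/2}\,\widehat\rho(\Theta)\,d\Theta,
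\]
since $q^*-q(q+3)/2=-q$. Therefore
\begin{equation}\label{eq:before}
J(G)=c_q\int_{\Delta_p}\det\omega\int_0^\infty\int_{\R^{p\times q}}\int_{\Sym_q}r^k(\det W)^{-(q+3)/2}\,\widehat\rho(\Theta)\,d\Theta\,dB\,dr\,d\omega.
\end{equation}
Moreover $r\tr(WS)=r\tr(WC)-\tr(WB^T\omega^{-1}B)$, so \eqref{eq:K} and \eqref{eq:eta} give
\begin{equation}\label{eq:rhohat}
\widehat\rho(\Theta)=f(0)\int_{\Sym_q}e^{-\zeta^TK\zeta/2+\eta^T\zeta}\,dC.
\end{equation}

We next show that \eqref{eq:before} converges absolutely. Below, $\delta$ and $C_0$ denote positive constants depending only on $N,\mu,\Sigma$. The function $\rho$ is a positive multiple of a Gaussian density with covariance $\Cov(C\mid A,B)$. This covariance is nonsingular and does not depend on $(\omega,r,B)$, so $|\widehat\rho(\Theta)|\le e^{-\delta r^2|\Theta|^2}\widehat\rho(0)$. Since $\eta$ is bounded on $\Delta_p$, \eqref{eq:rhohat} and the bound on $\re K$ in Lemma \ref{lem:half} give $\widehat\rho(0)\le C_0e^{-\delta(r^2+|B|^2)}$. If $\theta_1,\dots,\theta_q$ are the eigenvalues of $\Theta$, then $|\det W|=\prod_j(\varepsilon^2+\theta_j^2)^{1/2}\ge\delta(1+|\Theta|)$. It follows that
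\[
\int_0^\infty\int_{\R^{p\times q}}r^k|\det W|^{-(q+3)/2}|\widehat\rho(\Theta)|\,dB\,dr\le C_0(1+|\Theta|)^{-(k+1)-(q+3)/2}.
\]
The right side is integrable over $\Delta_p\times\Sym_q$, because $k+1\ge q^*$ and $\Delta_p$ is bounded.

We may thus integrate over $(r,B)$ first in \eqref{eq:before}. By \eqref{eq:rhohat} and \eqref{eq:half}, the result is \eqref{eq:ND}, and it converges absolutely. Its dimension is $p^*-1+q^*=\lfloor(N+1)^2/4\rfloor-1$. The statements on $X$ follow by taking $G=G_t$ and $G=G_{t,x}$.
\end{proof}

\begin{remark}
For $N=2,3,4,5$, formula \eqref{eq:ND} has $1,3,5,8$ integrations, compared with $3,6,10,15$ in the definition of $J(G)$. If $\mu=0$, then $\eta=0$ and $\nu=0$, and the integrand is algebraic. For $N=3$, Theorem \ref{thm:3D} saves one more integration and has a real integrand on a compact domain.
\end{remark}

\subsection{The 2D case}

For $N=2$ we have $p=q=1$ and $k=0$. Order the entries as $(G_{11},G_{12},G_{22})$ and write $W=\varepsilon+i\theta$. Then $\eta=\Sigma^{-1}\mu$, and \eqref{eq:ND} becomes
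\begin{equation}\label{eq:2D}
J(G)=\frac{e^{-\mu^T\eta/2}}{2\pi\sqrt{\det\Sigma}}\int_{-\infty}^\infty\frac{e^{\eta^TK^{-1}\eta/2}\,\Phi(\nu/\sigma)}{W^2(\det K)^{1/2}}\,d\theta,\qquad
K=\Sigma^{-1}+W\begin{pmatrix}0&0&-1\\0&2&0\\-1&0&0\end{pmatrix}.
\end{equation}
With $G=G_t$ and $G=G_{t,x}$, this evaluates the quantities denoted by $J_{1,t}$ and $J_{2,t}(x)$ in \cite{Cheng}, for every planar field satisfying (A1) and (A2). The corresponding formula in \cite[Theorem 4.4]{CYC} is a real integral against a generalized chi-squared distribution function.

As a check, let $G$ be the Hessian of a centered stationary isotropic planar field with $\Var(G_{12})=1$. Then $\varepsilon=1/8$ and $\det(\Sigma K)=(1-4W)(1+2W)^2$, so
\[
J(G)=\frac12\cdot\frac1{2\pi i}\int_{\varepsilon-i\infty}^{\varepsilon+i\infty}\frac{dW}{W^2(1+2W)\sqrt{1-4W}}.
\]
Close the contour to the left. The residues at $0$ and $-1/2$ are $0$ and $2/\sqrt3$. Hence $J(G)=1/\sqrt3$, in agreement with \cite{Cheng,CS18}.

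\end{document}
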